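# The Deterministic and Universal Behavior of Deep Networks Trained End to End

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deep fully connected networks with a Softmax output. All layers are trained, for a fixed number of gradient steps, on $n$ concentrated random vectors of dimension $p$ comparable to $n$. We prove that the training and test performances become deterministic, and do not depend on how fast the width grows relative to $n$. For generic class means, the whole network performs as it would on the Gaussian mixture with the same means and covariances. For arbitrary means and well-conditioned covariances, the data can be made Gaussian outside a subspace of arbitrarily slowly growing dimension. The main step is of independent interest: the infinite-width limit of feature learning holds uniformly over all datasets with bounded empirical second moment, of any size and dimension.

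## 1 Introduction

Seddik, Louart, Couillet and Tamaazousti [SLCT21] argued that a Softmax classifier trained on *concentrated* vectors, such as GAN data [SLTC20], uses only their class-wise means and covariances. They concluded that non-linearities need not extract finer statistics, and suggested that Softmax is an optimal last layer. Their analysis concerns one isolated linear layer. They left open the case of a deep network trained end to end.

That case raises two difficulties. The features of all layers depend on the samples used to train them. More seriously, a network of width $m$ reads $m$ projections of each sample. Once $m\ge p$, these determine the sample, so no central limit theorem for low-dimensional projections can explain universality. Infinite-width theory does not apply directly either, because it fixes the dataset before the width grows.

We resolve both difficulties for any fixed number of gradient steps. Our conclusions are the following.

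1. A deep network converges to its infinite-width limit *uniformly in the dataset* (Theorem 4.1). The width needed for a given precision depends on neither $n$ nor $p$.
2. On concentrated data, its performance is deterministic and is the same in the regimes $m\ll n$, $m\asymp n$ and $m\gg n$ (Theorem 4.3).
3. The network treats the data as a Gaussian mixture, up to a low-dimensional correction (Corollary 4.4). The correction is necessary in general and disappears for generic means.
4. With identity covariances and random means, no such network beats a single Softmax layer, even when higher moments separate the classes perfectly (Corollary 4.5).

Section 2 reviews earlier work, Section 3 sets up the model and Section 4 states the results. Section 5 discusses their limits. The proofs are in the Supplementary Material.

## 2 Related Works

Gaussian universality of empirical risk minimization with finitely many weight vectors is proved in [MS22, DSK+23], assuming that the relevant projections of the data are Gaussian. Without this assumption it can fail [ML25]. Corrections for convex problems are developed in [YLTL26, ZLTL26]. Gaussian models with a few non-Gaussian directions appear in [DKL+24, WHL+25].

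For training dynamics, [CCM21] and [HI25] treat data with independent coordinates. The latter is closest to our setting: it covers multilayer networks with $n\asymp p$, at bounded width. Two-layer networks of proportional width are analyzed after one gradient step on Gaussian data in [BES+22].

The feature-learning limit of deep networks is obtained in [YH21] for a fixed finite set of inputs; see also [BP22]. Approximations independent of the sample size are known for two layers [MMM19], for hidden weights of order $1/m$ [NP23], and for linear networks [CCFF24]. To our knowledge, none is known for non-linear networks with hidden weights of the usual order $1/\sqrt m$. Theorem 4.1 is our main technical contribution.

Several tools are borrowed. Symmetrized Hermite bases are used for iterative algorithms in [JP25]. Lemma A.2 is a uniform version of a classical determinacy criterion for the moment problem [Sim98]. Lemma B.1 is in the spirit of [Ada15], and Lemma B.2 is related to the inner-product limit theorem of [JLV20]. Changes of measure for noisy disordered dynamics go back to [BG95], and are used for universality in [DLZ21].

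**Notation:** $[n]=\{1,\dots,n\}$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_q$ for the $L^q$ norm. The entrywise product is $\odot$. Constants $C$ never depend on $n,p,m$.

## 3 Model setting

### 3.1 The network and its training

The network has $L$ hidden layers of width $m$ and $k$ logits:
$$h^1=W^\top x,\qquad h^{j+1}=A^j\sigma(h^j)\quad(j<L),\qquad f(x)=\tfrac1mV\sigma(h^L).$$
Here $W\in\mathbb R^{p\times m}$, $A^j\in\mathbb R^{m\times m}$ and $V\in\mathbb R^{k\times m}$. Their initial entries are independent centered Gaussians of variances $1/p$, $1/m$ and $1$, respectively.

For samples $x_i$ with one-hot labels $y_i$, backpropagation computes
$$e_i=\operatorname{softmax}(f(x_i))-y_i,\quad q_i^L=V^\top e_i,\quad d_i^j=\sigma'(h_i^j)\odot q_i^j,\quad q_i^j=(A^j)^\top d_i^{j+1}.$$
We perform $T$ steps of
$$\begin{aligned}W&\leftarrow\beta W-\frac\eta n\sum_i x_i(d_i^1)^\top,\\ A^j&\leftarrow\beta A^j-\frac\eta{nm}\sum_i d_i^{j+1}\sigma(h_i^j)^\top,\\ V&\leftarrow\beta V-\frac\eta n\sum_i e_i\sigma(h_i^L)^\top.\end{aligned}\tag{1}$$
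This is gradient descent on the cross-entropy, with weight decay, in the maximal-update scaling of [YH21]. The same samples are used at every step. We write $f_m$ for the trained network.

**Assumption 1** (Network). *The parameters $k,L,T,\beta,\eta$ are fixed, and $\sigma,\sigma'$ are Lipschitz.*

This allows tanh, GELU and softplus, any step size, and no regularization.

### 3.2 Concentrated mixtures

**Definition 1.** *A random vector $x$ is concentrated, written $x\propto\mathcal E_2$, if $\mathbb P(|F(x)-\mathbb EF(x)|>t)\le Ce^{-t^2/C}$ for all $t>0$ and all $1$-Lipschitz $F$. Matrices carry the Frobenius norm.*

Class $\ell\in[k]$ contains $n_\ell$ samples distributed as $x=\mu_\ell+z$, where $z$ is centered with covariance $\Sigma_\ell$. We write $\mathbb E_\ell$ for expectation under this law and $\ell(i)$ for the class of $x_i$. The data assumptions are those of [SLCT21].

**Assumption 2** (Concentration). *The $x_i$ are independent and $X=[x_1,\dots,x_n]\propto\mathcal E_2$.*

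**Assumption 3** (Growth). *We have $p/n\to c\in(0,\infty)$, $n_\ell/n\to\gamma_\ell>0$ and $\|\mu_\ell\|\le C$.*

Consequently $\|\Sigma_\ell\|\le C$. By a net argument, $\|X\|/\sqrt n$ has bounded moments and is at most $C$ with probability tending to one. A pair of independent concentrated vectors is again concentrated.

We next describe the deterministic directions that training can reach. Put
$$J_\ell(u)=\mathbb E_\ell[z\,e^{\mathrm iu^\top z}].$$
Let $\mathcal U$ be the smallest set of sequences of vectors, indexed by $n$, that contains the means and is stable under rational linear combinations and the maps $\Sigma_\ell$, $\operatorname{Re}J_\ell$, $\operatorname{Im}J_\ell$. It is countable. Each of its sequences is bounded, because
$$\|\mathbb E_\ell[zF(z)]\|\le\|\Sigma_\ell\|^{1/2}\|F\|_2.\tag{2}$$

**Definition 2.** *A second mixture satisfying Assumptions 2–3 matches the first if it has the same class sizes, means and covariances, and $\|\tilde J_\ell(u)-J_\ell(u)\|\to0$ for all $\ell$ and all $u\in\mathcal U$.*

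A *word* is a finite product of the matrices $\Sigma_\ell$, possibly empty.

## 4 Main results

### 4.1 Convergence in the width, uniformly in the data

This subsection makes no statistical assumption. A *$B$-dataset* consists of labeled points $x_1,\dots,x_N$, in any dimension, with $\|X\|\le B\sqrt N$, and of weights $\pi_i\in[0,B]$. We train by (1), with $n$ replaced by $N$ and $e_i$ multiplied by $\pi_i$. Points of weight zero are test points.

We use the master theorem of [YH21]. It states that, in a fixed program made of products with i.i.d. Gaussian matrices and their transposes, pseudo-Lipschitz coordinatewise maps and coordinate averages, every scalar converges almost surely to a constant as $m\to\infty$. For a fixed dataset, (1) is such a program. Hence $f_m(x_i)$ converges in probability to a deterministic vector $f_\infty(x_i)$.

**Theorem 4.1** (Uniform infinite-width limit). *Under Assumption 1, for every $B$,*
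$$\lim_{m\to\infty}\ \sup_{B\text{-datasets}}\ \frac1N\sum_{i=1}^N\mathbb E\min\{1,\|f_m(x_i)-f_\infty(x_i)\|\}=0.$$
*The supremum includes all $N$ and all $p$.*

The master theorem is proved by conditioning each matrix on the products already computed. For $N\ge m$, one forward pass can reveal the entire matrix, so we need a different argument. We transport symmetric polynomials of the initial weights from one width to another. The transport preserves their laws asymptotically, uniformly in $p$, and therefore commutes approximately with training.

### 4.2 Dependence between the first layer and the data

At fixed width, the first layer essentially follows a recursion
$$W_{t+1}=\beta W_t+\frac1n\sum_i x_i\,\varphi_{t,\ell(i)}(W_t^\top x_i)^\top,\tag{3}$$
where $W_0$ has independent $\mathcal N(0,1/p)$ entries.

**Proposition 4.2.** *Fix $m,T,\beta$ and bounded Lipschitz maps $\varphi_{t,\ell}:\mathbb R^m\to\mathbb R^m$. Under Assumptions 2–3, for bounded Lipschitz $\psi$, the average*
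$$\frac1{n_\ell}\sum_{\ell(i)=\ell}\psi(W_0^\top x_i,\dots,W_T^\top x_i)$$
*is within $o_{\mathbb P}(1)$ of a deterministic sequence. The same sequence serves for every matching mixture.*

### 4.3 Universality of the performance

For a class $\ell$ and a bounded Lipschitz $\psi:\mathbb R^k\to\mathbb R$, let $S$ be either of
$$\frac1{n_\ell}\sum_{\ell(i)=\ell}\psi(f_m(x_i)),\qquad \mathbb E_\ell\,\psi(f_m(x)).$$
The expectation is over a fresh sample only. These statistics determine the laws of the training and test logits.

**Theorem 4.3** (End-to-end universality). *Under Assumptions 1–3, there is a deterministic sequence $s_n$ such that, for every sequence of widths $m_n\to\infty$,*
$$S-s_n\to0\quad\text{in probability}.$$
*The same $s_n$ serves for all such widths and all matching mixtures.*

**Corollary 4.4** (Gaussian equivalents).

*(i) Suppose $\|\Sigma_\ell^{-1}\|\le C$, and let $r_n\to\infty$ arbitrarily slowly. There is a matrix $U$ with at most $r_n$ orthonormal columns, independent of the network, such that the following mixture matches the data:*
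$$\tilde x=\mu_\ell+P_\ell z+(I-P_\ell)g,\qquad P_\ell=\Sigma_\ell U(U^\top\Sigma_\ell U)^{-1}U^\top.$$
*Here $g\sim\mathcal N(0,\Sigma_\ell)$ is independent of $z$. Thus $\tilde x$ is Gaussian given $U^\top z$.*

*(ii) The Gaussian mixture $\mathcal N(\mu_\ell,\Sigma_\ell)$ matches the data if*
$$\big\|J_\ell(u)-\mathrm i\,e^{-u^\top\Sigma_\ell u/2}\Sigma_\ell u\big\|\to0\tag{4}$$
*for every $\ell$ and every rational combination $u$ of vectors $Q\mu_{\ell'}$, with $Q$ a word. This holds when the means vanish.*

*(iii) Suppose the means are drawn independently from $\mathcal N(0,\rho I/p)$, independently of the centered data. Then $S$ differs by $o_{\mathbb P}(1)$ from its value on the Gaussian mixture.*

Part (iii) puts no condition on the centered class laws beyond concentration.

### 4.4 Consequences for the Softmax classifier

**Corollary 4.5** (Optimality of one Softmax layer). *In case (iii), suppose $\Sigma_\ell=I$ and $n_\ell=n/k$. Let $\bar x_\ell$ be the empirical class means, and put $\kappa=\rho/(\rho+kp/n)$. Every network of Theorem 4.3 has expected test cross-entropy at least that of the Softmax classifier with weights $\kappa\bar x_\ell$, up to $o(1)$.*

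Up to a common shift, these weights result from one gradient step on an isolated Softmax layer started at zero. The optimality of class means on Gaussian data is known [TOS20].

On concentrated data, far better classifiers can exist. If one class has Gaussian noise and another has noise uniform on $[-\sqrt3,\sqrt3]^p$, thresholding $\|x\|_{\ell_1}/p$ separates them with vanishing error. The corollary shows that training gains nothing from this, at any depth or width.

**Remark 4.6** (The correction is necessary). Take two balanced classes with means $\pm(1,0,\dots,0)$ and independent noise coordinates. Let the first, $\zeta$, be uniform on $[-\sqrt3,\sqrt3]$, and the others standard Gaussian. Take $\sigma(t)=t$ and $L=T=\beta=\eta=1$.

With $R=\frac1n\sum_ix_ie_i^\top$, we have $W_1=W_0-RV_0$ and $V_1=V_0-R^\top W_0$. The initial logits vanish, $V_0V_0^\top/m\to I$ and $\|W_0\|/\sqrt m\to0$. Thus $f_m(x)=-R^\top x+o_{\mathbb P}(1)$. In the first class, the difference of the test logits converges in law to $1+\zeta+\mathcal N(0,c)$. On the Gaussian mixture its limit is Gaussian. As in [ML25], concentration alone does not give universality.

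## 5 Concluding Remarks

The behavior anticipated in [SLCT21] belongs to the whole network. Over a fixed number of steps, depth and width give access only to the means, the covariances and the law of a few projections generated from the means.

Our results give no rate of convergence. They do not cover ReLU activations, convolutional first layers or global minimizers of the non-convex loss. It remains open how many steps are needed before training can exploit higher moments.

# Supplementary Material

**Outline:** Section A proves Theorem 4.1. Section B proves Proposition 4.2, independently of Section A. Section C combines them. We use Wick's formula and Gaussian hypercontractivity [Jan97]: a Gaussian polynomial of degree at most $D$ satisfies $\|F\|_q\le(q-1)^{D/2}\|F\|_2$ for $q\ge2$.

## A The uniform infinite-width limit

### A.1 Symmetric polynomials of the initial weights

Take independent standard Gaussians $g^j_{ab}$ and $\omega_{a\alpha}$, with $a,b\in[m]$ and $\alpha\in\mathbb N$. Realize the initialization as
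$$A_0^j=g^j/\sqrt m,\qquad (V_0)_{\alpha a}=\omega_{a\alpha},\qquad (W_0)_{\alpha a}=\omega_{a,k+\alpha}/\sqrt p.$$
This one probability space serves for all $p$.

Permutations of $[m]$ act on all neuron labels simultaneously. Every vector of $\mathbb R^m$ computed in training is equivariant. Such a vector is determined by its first coordinate, a random variable invariant under the permutations fixing $1$. Conversely, every such variable defines an equivariant vector. We identify the two, and treat scalars as constant vectors.

Let $\mathcal O$ consist of the operators $A_0^j$, $(A_0^j)^\top$ and $M=\mathbf 1\mathbf 1^\top/m$. Let $\mathcal P_m^D$ be the space of these invariant variables that lie in the Wiener chaoses of order at most $D$. Each $O\in\mathcal O$ maps $\mathcal P_m^D$ to $\mathcal P_m^{D+1}$. Exchangeability and hypercontractivity give
$$\|OF\|_2^2\le\mathbb E[\|O\|^2F^2]\le C_D\|F\|_2^2.\tag{5}$$

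The normalized sums over orbits of Hermite monomials form an orthonormal basis of $\mathcal P_m^D$. A monomial involves at most $2D$ neuron labels. So for $m,m'>2D$ the orbits correspond naturally. This defines a unitary map
$$\Pi:\mathcal P_m^D\to\mathcal P_{m'}^D,$$
which is consistent as $D$ varies and preserves expectations. In this subsection, $o(1)$ refers to $\min(m,m')\to\infty$.

**Lemma A.1** (Moments). *Fix $D,r$. Every fixed joint moment of $(F_s,OF_s)_{s\le r,O\in\mathcal O}$ differs by $o(1)$ from that of $(\Pi F_s,O\Pi F_s)_{s,O}$. This is uniform over $F_s\in\mathcal P_m^D$ with $\|F_s\|_2\le1$.*

*Proof.* In each orbit choose a monomial whose labels other than $1$ are $2,\dots,v+1$, and order its factors. Its *shape* $\mathsf s$ records everything except the second indices $\alpha=(\alpha_1,\alpha_2,\dots)$ of its $\omega$-factors. The number of shapes depends only on $D$ and $L$. For an array $\Theta\in\ell^2$, set
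$$I_m(\mathsf s,\Theta)=\frac1{\sqrt{(m-1)\cdots(m-v)}}\sum_\phi\sum_\alpha\Theta_\alpha\,H_{\mathsf s,\phi,\alpha}.$$
Here $\phi:[v+1]\to[m]$ is injective with $\phi(1)=1$, and $H_{\mathsf s,\phi,\alpha}$ is the Wick product of the relabeled factors.

If $\Theta$ is a basis array, then $I_m(\mathsf s,\Theta)$ is a multiple of a normalized orbit sum. The squared multiplier is the number of automorphisms of the monomial times the factorials of its exponents. It is independent of $m$ and lies in $[1,C_D]$. Therefore
$$F=\sum_{\mathsf s}I_m(\mathsf s,\Theta_{\mathsf s}),\qquad \Pi F=\sum_{\mathsf s}I_{m'}(\mathsf s,\Theta_{\mathsf s}),\qquad\|\Theta_{\mathsf s}\|_{\ell^2}\le\|F\|_2.$$

Consider a product of variables $Y_1,\dots,Y_q$, each of the form $I_m(\mathsf s,\Theta)$ or $OI_m(\mathsf s,\Theta)$. By density, take the arrays finitely supported. Wick's formula gives
$$\mathbb E\prod_tY_t=\sum_Pc_P(m)\,\langle\Theta_1,\dots,\Theta_q\rangle_P.\tag{6}$$
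The sum is over pairings $P$ of the $\omega$-factors with no pair inside one $Y_t$. The bracket contracts the indices along $P$. No array is contracted with itself, so repeated Cauchy–Schwarz bounds the bracket by $\prod_t\|\Theta_t\|_{\ell^2}$.

Up to normalization, $c_P(m)$ counts pairings of the $g$-factors together with labelings subject to equality and inequality constraints. This count is a polynomial in $m$. Thus $c_P(m)\ge0$, and its square is a rational function of $m$.

It is also bounded. Choose basis arrays $\Theta_t$ that assign a different index to each pair of $P$. Only $P$ then contributes to (6), whose left side is bounded by (5) and hypercontractivity. A bounded rational function converges at infinity. Hence each $c_P(m)$ converges, which proves the lemma. ∎

Apply the lemma to $(OF-G)^2$, where $G=OF\in\mathcal P_m^{D+1}$. This gives
$$\|O\Pi F-\Pi OF\|_2\le o(1)\|F\|_2.\tag{7}$$

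Gaussian polynomials need not be determined by their moments, so the next statement requires a further argument.

**Lemma A.2** (Laws). *With the same uniformity, the quadratic Wasserstein distance between the laws of $(F_s)_{s\le r}$ and $(\Pi F_s)_{s\le r}$ is $o(1)$.*

*Proof.* Take $F\in\mathcal P_m^D$ with $\|F\|_2\le1$, and fix $\zeta\in\mathbb C\setminus\mathbb R$. Put $u=(F-\zeta)^{-1}$. Its chaos components $u_j$ are invariant. Let $\mathsf P_t$ be the Ornstein–Uhlenbeck semigroup.

Evaluate $F$ on two $e^{-t}$-correlated copies of the Gaussians. The difference has $L^2$ norm at most $\sqrt{2Dt}$, and hence $L^4$ norm at most $C_D\sqrt t$. Since $u$ is a Lipschitz function of $F$, Jensen's and Hölder's inequalities give
$$\|(F-\zeta)(u-\mathsf P_tu)\|_2\le C_{D,\zeta}\sqrt t.$$
For $j\ge1$, Hölder's inequality with exponents $4j+2$ and $2+1/j$, followed by hypercontractivity, gives
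$$\|(F-\zeta)u_j\|_2\le C_{D,\zeta}\,j^{D/2}.$$
Given $\varepsilon$, choose $t$ small and then $D'$ large, independently of $F$ and $m$. The polynomial $G=\sum_{j\le D'}e^{-tj}u_j$ satisfies
$$\|G\|_2\le|\operatorname{Im}\zeta|^{-1},\qquad\|(F-\zeta)G-1\|_2\le\varepsilon.$$
The last bound concerns a joint moment. By Lemma A.1, $\|(\Pi F-\zeta)\Pi G-1\|_2\le\varepsilon+o(1)$. Since $\mathbb E\Pi G=\mathbb EG$,
$$\left|\mathbb E\frac1{F-\zeta}-\mathbb E\frac1{\Pi F-\zeta}\right|\le\frac{2\varepsilon+o(1)}{|\operatorname{Im}\zeta|}.$$

Now take any sequence of tuples $(F_s)$, and a subsequence along which both laws converge. All one-dimensional projections of the two limits have equal Stieltjes transforms, so the limits coincide. Bounded fourth moments give Wasserstein convergence. ∎

### A.2 Comparing two widths

Let $\mathcal A$ be the permutation-invariant event
$$\max_j\|A_0^j\|\le3,\qquad\|W_0\|_F^2\le2m,\qquad\|V_0\|_F^2\le2km.$$
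Then $\mathbb P(\mathcal A^c)\le C/m$, uniformly in $p$. Let $\mathcal A'$ be its analogue at width $m'$.

For a pair $u=(u^{(m)},u^{(m')})$ of invariant variables at the two widths, define
$$[u]^2=\mathbb E[(u^{(m)})^21_{\mathcal A}]+\mathbb E[(u^{(m')})^21_{\mathcal A'}],\qquad \Delta_D(u)=\inf_{F\in\mathcal P_m^D}[u-(F,\Pi F)].$$
Operations on pairs are performed at both widths. Let $\operatorname{clip}_\lambda$ be truncation to $[-\lambda,\lambda]$.

**Lemma A.3.** *Given $D,r,\varepsilon$, there are $D',\lambda_0,m_0$ such that, for $m,m'\ge m_0$:*

*(a) $\Delta_{D'}(\psi(u_1,\dots,u_r))\le\sum_s(\Delta_D(u_s)+\varepsilon[u_s])$ for every $1$-Lipschitz $\psi$;*

*(b) $\Delta_{D'}(Ou)\le3\Delta_D(u)+\varepsilon[u]$ for every $O\in\mathcal O$;*

*(c) $[u-\operatorname{clip}_\lambda u]\le\Delta_D(u)+\varepsilon[u]$ whenever $\lambda\ge\lambda_0[u]$.*

*Proof.* For large $m$, hypercontractivity gives $\|F\|_2\le2\|F1_{\mathcal A}\|_2$ on $\mathcal P_m^D$. So $\Delta_D$ is the distance to a closed subspace of a Hilbert space, and the best approximant satisfies $\|F\|_2\le2[u]$.

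(a) Constants are at distance zero, so assume $\psi(0)=0$. Let $F=(F_s)$ be the best approximants, and let $G$ be the chaos truncation of $\psi(F)$ at order $D'$. Then $\|G\|_2\le\sum_s\|F_s\|_2$. Taking gradients in the Gaussian variables,
$$\|\psi(F)-G\|_2^2\le\frac{\mathbb E\|\nabla(\psi\circ F)\|^2}{D'}\le\frac D{D'}\sum_s\|F_s\|_2^2.$$
Lemma A.2, applied to $(F,G)$, shows that $\|\psi(\Pi F)-\Pi G\|_2$ exceeds $\|\psi(F)-G\|_2$ by at most $o(1)\sum_s\|F_s\|_2$. Choose $D'$, then $m_0$.

(b) Exchangeability gives $[Ou]\le3[u]$ for every pair. Combine this with (7).

(c) The map $x\mapsto x-\operatorname{clip}_\lambda x$ is $1$-Lipschitz and bounded in modulus by $x^2/\lambda$. Apply hypercontractivity to $F$ and $\Pi F$. ∎

Now fix a sequence of $B$-datasets and of widths $m,m'\to\infty$. Call an array of pairs $(u_i)_{i\le N}$ *tame* if
$$\limsup\frac1N\sum_i[u_i]^2<\infty,\qquad \lim_{D\to\infty}\limsup\frac1N\sum_i\Delta_D(u_i)^2=0.$$
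Tameness is preserved by the following operations:

- Coordinatewise maps $\psi_i$ of finitely many arrays, with $\psi_i(0)$ and the Lipschitz constants uniformly bounded. This follows from (a).
- The operators in $\mathcal O$. This follows from (b).
- Deterministic $N\times N$ matrices of bounded norm, acting on the index $i$. They commute with the orthogonal projection defining $\Delta_D$.
- Limits for the seminorm $\limsup(N^{-1}\sum_i[u_i]^2)^{1/2}$.

We also need two kinds of products. At either width, regard $u_i$ as a vector and put
$$\mathsf n(u)^2=\frac1{Nm}\sum_i\|u_i\|^2,\qquad \mathcal T(u,v,w)_i=\frac1N\sum_{i'}M(u_i\odot v_{i'})\odot w_{i'}.$$
By Cauchy–Schwarz, $\mathsf n(\mathcal T(u,v,w))\le\mathsf n(u)\mathsf n(v)\mathsf n(w)$.

**Lemma A.4.** *Let $u,v,w$ be tame.*

*(a) If all coordinates of $u$ are bounded by $C$ and $\sup_i[v_i]\le C$, then $u\odot v$ is tame.*

*(b) If $\mathsf n(u),\mathsf n(v),\mathsf n(w)\le C$ on $\mathcal A$ and $\mathcal A'$, then $\mathcal T(u,v,w)$ is tame.*

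*Proof.* (a) The array $u\odot\operatorname{clip}_\lambda v$ is a Lipschitz function of $(u,v)$. By Lemma A.3(c), it converges to $u\odot v$ as $\lambda\to\infty$.

(b) Clip $u_i,v_i,w_i$ at the deterministic level $\lambda_i=\lambda(1+[u_i]+[v_i]+[w_i])$. Clipping decreases $\mathsf n$. The trilinear bound and Lemma A.3(c) therefore show that the resulting array $\mathcal T^\lambda$ converges to $\mathcal T(u,v,w)$ as $\lambda\to\infty$. It suffices to treat fixed $\lambda\ge1$.

Put $\hat u_i=\operatorname{clip}_1(u_i/\lambda_i)$, and define $\hat v_i,\hat w_i$ likewise. Then
$$\mathcal T^\lambda_i=\frac{\lambda_i}N\sum_{i'}\lambda_{i'}^2\,Z_{ii'},\qquad Z_{ii'}=M(\hat u_i\odot\hat v_{i'})\odot\hat w_{i'}.$$
Multiplication is Lipschitz on $[-1,1]^2$. Given $D$ and $\varepsilon$, repeated use of Lemma A.3(a,b) yields $D'$ such that, for large widths and all $i,i'$,
$$\Delta_{D'}(Z_{ii'})\le C\left(\frac{\Delta_D(u_i)}{\lambda_i}+\frac{\Delta_D(v_{i'})+\Delta_D(w_{i'})}{\lambda_{i'}}+\varepsilon\right).$$
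The sequence $N^{-1}\sum_i\lambda_i^2$ is bounded. Sum over $i'$ using Cauchy–Schwarz, and take the mean square over $i$. Its upper limit tends to zero as $D\to\infty$ and $\varepsilon\to0$. ∎

### A.3 Proof of Theorem 4.1

Since $e_i$ and $\sigma'$ are bounded, induction on (1) gives, on $\mathcal A$,
$$\|A_t^j\|,\quad\frac{\|W_t\|_F}{\sqrt m},\quad\frac{\|V_t\|_F}{\sqrt m},\quad\mathsf n(h_t^j),\quad\max_i\frac{\|q^j_{t,i}\|+\|d^j_{t,i}\|}{\sqrt m}\ \le C.\tag{8}$$
Indeed, bounds on the weights give the last two bounds. The increments of $W$ and $A^j$ then have Frobenius norms at most $C\sqrt m\,\mathsf n(d^1)$ and $C\mathsf n(d^{j+1})\mathsf n(\sigma(h^j))$. The increment of $V$ is bounded similarly.

Write $\sigma_t^j=\sigma(h_t^j)$ and $K=X^\top X/N$, so that $\|K\|\le B^2$. Regard each row $V_{t,\ell}$ as an array constant in $i$. Unrolling (1) gives
$$\begin{aligned}
h^1_{t+1}&=\beta h_t^1-\eta Kd_t^1,\\
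h_t^{j+1}&=\beta^tA_0^j\sigma_t^j-\eta\sum_{s<t}\beta^{t-1-s}\,\mathcal T(\sigma_t^j,\sigma_s^j,d_s^{j+1}),\\
q_t^j&=\beta^t(A_0^j)^\top d_t^{j+1}-\eta\sum_{s<t}\beta^{t-1-s}\,\mathcal T(d_t^{j+1},d_s^{j+1},\sigma_s^j),\\
f_{t,\ell}&=\mathcal T(\sigma_t^L,V_{t,\ell},1),\\
V_{t+1,\ell}&=\beta V_{t,\ell}-\eta\,\mathcal T(1,e_{t,\ell},\sigma_t^L).
\end{aligned}$$
The arrays $h_0^1$ and $V_{0,\ell}$ have bounded mean square and $\Delta_1=0$. The residuals are Lipschitz functions of the logits. The products $q_t^L=\sum_\ell e_{t,\ell}\odot V_{t,\ell}$ and $d_t^j=\sigma'(h_t^j)\odot q_t^j$ are covered by Lemma A.4(a). With (8), it follows that every array in the computation is tame.

Suppose the theorem fails along a sequence of datasets and widths $m\to\infty$. For each dataset, use the master theorem to choose $m'\ge m$ at which the error in the theorem is at most $1/m$.

Put $\chi_i=\min\{1,\|\cdot-f_\infty(x_i)\|\}$. Apply Lemma A.2 to the best approximants of the $k$ logits. For fixed $D$, uniformly in $i$,
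$$|\mathbb E\chi_i(f_m(x_i))-\mathbb E\chi_i(f_{m'}(x_i))|\le\sum_\ell\big(2\Delta_D(f_{T,\ell,i})+o(1)[f_{T,\ell,i}]\big)+\frac Cm.$$
Average over $i$, take the upper limit, and let $D\to\infty$. The error at width $m$ tends to zero, a contradiction. ∎

## B Universality at fixed width

### B.1 Inner products of concentrated vectors

**Lemma B.1.** *If $z\propto\mathcal E_2$ and $F$ is twice continuously differentiable, then*
$$\operatorname{Var}F(z)\le C\big(\mathbb E\|\nabla F(z)\|^2+\sup\|\nabla^2F\|^2\big).$$
*In particular, $\operatorname{Var}(z^\top Qz)\le C\|Q\|_F^2$ for centered $z$ and any matrix $Q$.*

*Proof.* Put $a^2=\mathbb E\|\nabla F\|^2$ and $b=\sup\|\nabla^2F\|$. Let $\nu$ be a median of $F(z)$. The set $\{F\le\nu,\ \|\nabla F\|\le2a\}$ has probability at least $1/4$. By concentration, the distance $\delta$ to it has bounded fourth moment. Taylor's formula gives $F(z)-\nu\le2a\delta+b\delta^2/2$. Repeat for $-F$. ∎

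**Lemma B.2.** *Let $z,z'\propto\mathcal E_2$ be independent and centered in $\mathbb R^p$, with covariances $\Sigma,\Sigma'$ and $p\le Cn$. Put $s^2=\operatorname{tr}(\Sigma\Sigma')/n$, and let $\mathbb E'$ integrate $z'$ only. Then*
$$\mathbb E\big|\mathbb E'e^{\mathrm iz^\top z'/\sqrt n}-e^{-s^2/2}\big|^2\le\frac Cn,$$
$$\mathbb E\Big\|\mathbb E'\big[z'e^{\mathrm iz^\top z'/\sqrt n}\big]-\mathrm ie^{-s^2/2}\frac{\Sigma'z}{\sqrt n}\Big\|^2\le\frac Cn.$$

*Proof.* For $t\in[0,1]$, put $\tau=t/\sqrt n$ and
$$\phi(z)=\mathbb E'e^{\mathrm i\tau z^\top z'},\qquad\bar\phi=\mathbb E\phi,\qquad R(z)=\mathbb E'[z'e^{\mathrm i\tau z^\top z'}]-\mathrm i\tau\bar\phi\,\Sigma'z.$$
By (2), $\|\nabla\phi\|\le C/\sqrt n$, so $\operatorname{Var}\phi\le C/n$. The same bound with $z,z'$ exchanged, together with (2), gives $\|\mathbb ER\|^2\le C/n$.

Next,
$$\nabla R=\mathrm i\tau\,\mathbb E'[(z'z'^\top-\Sigma')e^{\mathrm i\tau z^\top z'}]+\mathrm i\tau(\phi-\bar\phi)\Sigma'.$$
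By duality and Lemma B.1, the expectation in the first term has bounded Frobenius norm. Hence $\mathbb E\|\nabla R\|_F^2\le C/n$. Bounded third moments of linear forms give $\|\nabla^2(\theta^\top R)\|\le C\|\theta\|/n$.

Apply Lemma B.1 to the real and imaginary parts of $\theta^\top R$, and average over $\theta\sim\mathcal N(0,I)$. This gives $\mathbb E\|R\|^2\le C/n$. Finally,
$$\frac{d\bar\phi}{dt}=-ts^2\bar\phi+\frac{\mathrm i}{\sqrt n}\mathbb E[z^\top R]=-ts^2\bar\phi+O(n^{-1/2}).$$
Thus $\bar\phi=e^{-s^2/2}+O(n^{-1/2})$ at $t=1$, and both bounds follow. ∎

### B.2 Proof of Proposition 4.2

Here constants may depend on the fixed width.

Let $\overline{\mathcal U}$ be the closure, for $\limsup\|\cdot\|$, of the finite combinations of elements of $\mathcal U$ with bounded, possibly $n$-dependent, coefficients. By (2), $J_\ell$ is Lipschitz. Approximating coefficients by finite rational nets shows that $\overline{\mathcal U}$ is stable under $\Sigma_\ell,\operatorname{Re}J_\ell,\operatorname{Im}J_\ell$, and that matching extends to it. Since
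$$\mathbb E_\ell e^{\mathrm iu^\top z}=1+\mathrm i\int_0^1u^\top J_\ell(tu)\,dt,$$
finitely many projections along $\overline{\mathcal U}$ have asymptotically the same joint law in both mixtures.

**Step 1: noise and concentration.** Add $\varepsilon\Xi_t$ to the right side of (3), where $0<\varepsilon\le1$ and all entries of the $\Xi_t$ are independent $\mathcal N(0,1/n)$. Let $\mathcal G$ be the event that $\|X\|/\sqrt n$, $\|W_0\|_F$ and all $\|\Xi_t\|_F$ are below a large constant. Its probability tends to one.

Since the $\varphi_{t,\ell}$ are bounded and Lipschitz, induction gives the following on $\mathcal G$:

- $W_t$ is bounded and is $C/\sqrt n$-Lipschitz in $(X,\sqrt nW_0,\sqrt n\Xi)$.
- Replacing $x_i$ by zero removes a term of norm at most $C/\sqrt n$ from each step, and moves $W_t$ by at most $C/\sqrt n$.
- Removing the noise moves $W_t$ by at most $C\varepsilon$.

Projecting the inputs onto the convex set defining $\mathcal G$ makes these functions globally Lipschitz. So the class averages concentrate, and the noise changes them by $O(\varepsilon)$. It suffices to compare, for fixed $\varepsilon$, the laws of $(W_t^\top x_i)_t$ in the two mixtures.

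Let $\mathcal V_t$ be the countable set of columns of $QW_s$, $s\le t$, and of $Q\Xi_s$, $s<T$, where $Q$ is a word. For $v\in\mathcal V_T$, let $v^\circ$ be its version with projected inputs, and put $\bar v=\mathbb Ev^\circ$. Then $\sqrt n\,v^\circ\propto\mathcal E_2$, and inner products of these vectors concentrate.

Pass to a subsequence along which, for both mixtures, these inner products, those of the $\bar v$, the traces $\operatorname{tr}Q/n$ and the joint laws of the $\bar v^\top x$ all converge.

**Step 2: removing one sample.** Let $\ell(i)=\ell$, and let $v^{(i)}$ be computed with $x_i=0$. It is independent of $x_i$. By Step 1, its projected version has asymptotically the same mean and inner products as $v^\circ$.

Apply the first bound of Lemma B.2 with $z=x_i-\mu_\ell$, taking $z'/\sqrt n$ to be any centered linear combination of these projected vectors. The contribution of $\mu_\ell^\top z'/\sqrt n$ vanishes. For bounded deterministic $\theta$ and finitely many $v$, the vector $(\theta^\top x_i,(x_i^\top v^{(i)})_v)$ thus has asymptotically the law of $(\theta^\top x,(\xi_v)_v)$, where
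$$\xi_v=\bar v^\top x+G_v.$$
Here $x$ is from class $\ell$, and $G$ is an independent centered Gaussian family with
$$\mathbb EG_vG_w=\lim\big(v^\top\Sigma_\ell w-\bar v^\top\Sigma_\ell\bar w\big).\tag{9}$$

**Step 3: putting it back.** Write $\delta_t=\varphi_{t,\ell}(W_t^\top x_i)$. The true recursion is the recursion without sample $i$, driven by the shifted noise $\Xi_t+x_i\delta_t^\top/(n\varepsilon)$. The shift depends only on the past. Given $X$ and $W_0$, the first $\tau$ shifted noises therefore have density
$$\exp\sum_{t<\tau}\left(\frac{\delta_t^\top\Xi_t^\top x_i}{\varepsilon}-\frac{\|x_i\|^2\|\delta_t\|^2}{2n\varepsilon^2}\right)$$
relative to the unshifted ones, with $\delta_t$ now evaluated at $W_t^{(i)}$. This density has conditional mean one, and bounded second moment on $\{\|x_i\|\le C\sqrt n\}$. It is therefore uniformly integrable.

By Lemma B.1, $x_i^\top Qx_i/n-\operatorname{tr}(\Sigma_\ell Q)/n\to0$ in probability. Step 2 now yields, for finitely many $v\in\mathcal V_\tau$ and bounded continuous $\psi$,
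$$\mathbb E\psi\big(\theta^\top x_i,(v^\top x_i)_v\big)=\mathbb E\big[\Lambda_\tau\,\psi\big(\theta^\top x,(\xi_v-b_v)_v\big)\big]+o(1).\tag{10}$$
On the right, $\delta_t=\varphi_{t,\ell}(\xi_{W_t})$, where $\xi_{W_t}$ collects the variables of the columns of $W_t$, and
$$\Lambda_\tau=\exp\sum_{t<\tau}\left(\frac{\delta_t^\top\xi_{\Xi_t}}\varepsilon-\frac{\operatorname{tr}\Sigma_\ell}{2n\varepsilon^2}\|\delta_t\|^2\right).$$
The term $b_v$ undoes the shift. It equals $(\delta_t)_a\operatorname{tr}(\Sigma_\ell Q)/(n\varepsilon)$ if $v$ is column $a$ of $Q\Xi_t$ with $t<\tau$, and is zero otherwise.

By exchangeability within classes, $\mathbb E[(v^\top x_i)^21_{\mathcal G}]\le C$. So (10) extends to functions of linear growth, with its left side restricted to $\mathcal G$.

**Step 4: induction.** We prove that, for $v,w\in\mathcal V_t$:

- the vector $\bar v$ belongs to $\overline{\mathcal U}$ and is the same in both mixtures up to $o(1)$ in norm;
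- the limit of $v^\top w$ is the same in both mixtures.

This holds at $t=0$, where the vectors do not involve the data and are symmetric. Assume it at $t$. A column of $W_{t+1}$ is a combination of elements of $\mathcal V_t$ and of
$$Y=\frac1n\sum_ix_i\big(\varphi_{t,\ell(i)}(W_t^\top x_i)\big)_a.$$

*Its mean.* Apply (10) with $\tau=t$, and integrate out $G$. Since $\theta$ is any bounded sequence, we obtain, in norm,
$$\mathbb E[Y1_{\mathcal G}]=\sum_\ell\gamma_\ell\,\mathbb E_\ell\big[x\,F_\ell(\bar W_0^\top x,\dots,\bar W_t^\top x)\big]+o(1).$$
The $F_\ell$ are bounded and continuous, because $\xi_{\Xi_s}$ is centered Gaussian and $\Lambda_t\le\exp(C\sum_s\|\xi_{\Xi_s}\|)$. By (9) and induction, they are the same in both mixtures.

Approximate $F_\ell$ on large cubes by uniformly bounded trigonometric polynomials. By (2), the resulting error is arbitrarily small. Each trigonometric term contributes a combination of $J_\ell(u)$ and $\mu_\ell\mathbb E_\ell e^{\mathrm iu^\top z}$, with $u\in\overline{\mathcal U}$. This proves the first assertion at $t+1$.

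*Inner products with old vectors.* For $v\in\mathcal V_t$, formula (10) with $\tau=t$ determines the limit of $Y^\top v$. Since $\mathcal V_t$ is stable under words, all limiting inner products between $\mathcal V_{t+1}$ and $\mathcal V_t$ agree.

*Inner products with new vectors.* Let $v$ be a column of $QW_{t+1}$. By (10) with $\tau=t+1$, the limit of $Y^\top v$ is that of
$$\sum_\ell\gamma_\ell\,\mathbb E\big[\Lambda_{t+1}(\delta_t)_a(\bar v^\top x+G_v)\big],$$
where each term is computed in its class. The factor $\Lambda_{t+1}(\delta_t)_a$ involves only finitely many variables indexed by $\mathcal V_t$. We may replace $G_v$ by its linear regression on the corresponding $G_w$. This regression uses only the covariances already matched. The induction is complete.

Formula (10) with $\tau=T$ now proves the proposition. ∎

## C Proofs of the universality results

### C.1 Proof of Theorem 4.3

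Append an independent test set with the same class sizes. Give weight $2$ to the training points and $0$ to the test points. With probability tending to one, this is a $B$-dataset of size $N=2n$, for a fixed $B$. Regard it as having $2k$ classes.

Let $\hat S_m$ be the empirical class average corresponding to $S$. Conditioning on the network shows that $S-\hat S_m\to0$ in probability. Define $\hat S_\infty$ using $f_\infty$; it depends only on the data. A prime denotes the same quantities for independent data from a matching mixture.

**Fixed width.** Fix $m_0$, and condition on the upper initial weights $\vartheta_0=(A_0^j,V_0)$, shared by both networks. The signal $d_i^1$ has the form $d_{\ell(i)}(W^\top x_i;\vartheta)$. This function is jointly continuous. It is bounded and Lipschitz in its first argument, locally uniformly in $\vartheta$. The gradient step on $\vartheta$ averages a continuous function of $(W^\top x_i,\vartheta)$ with at most linear growth in its first argument.

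Suppose that, along a subsequence, $\vartheta_s$ converges in probability to a common constant $\vartheta_s^*$ in both mixtures, for $s\le t$. Let $W^*$ solve (3) with $\varphi_{s,\ell}=-\eta d_\ell(\cdot\,;\vartheta_s^*)$. With probability tending to one, $\|W_{s+1}-W^*_{s+1}\|_F$ is at most
$$C\|W_s-W_s^*\|_F+C\Big(\frac1N\sum_i\big\|d_{\ell(i)}(W_s^{*\top}x_i;\vartheta_s)-d_{\ell(i)}(W_s^{*\top}x_i;\vartheta_s^*)\big\|^2\Big)^{1/2}.$$
The empirical second moments of $W_s^{*\top}x_i$ are bounded. So the last term vanishes by continuity and boundedness, and $\|W_t-W_t^*\|_F\to0$ in probability.

By Proposition 4.2, along a further subsequence, the class-wise empirical laws of $W_t^\top x_i$ have common deterministic limits. The second-moment bound then gives a common limit for $\vartheta_{t+1}$. Induction shows that $\hat S_{m_0}-\hat S'_{m_0}\to0$ in probability, and hence in $L^1$.

**Arbitrary width.** Theorem 4.1 provides a function $\epsilon(m)\to0$ such that
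$$\mathbb E|\hat S_m-\hat S_\infty|\le\epsilon(m)+o(1),$$
where $o(1)$ is uniform in $m$. Thus $\limsup\mathbb E|\hat S_\infty-\hat S'_\infty|\le2\epsilon(m_0)$ for every $m_0$, so this expectation tends to zero.

Put $s_n=\mathbb E\hat S_\infty$. Independence and Jensen's inequality give $\mathbb E|\hat S'_\infty-s_n|\to0$. Applying Theorem 4.1 at width $m_n$ proves the result for every matching mixture, including the original one. ∎

### C.2 Proof of Corollary 4.4

(i) Enumerate $\mathcal U$. Let the columns of $U$ span its first $\lfloor r_n/(k+1)\rfloor$ elements and their images under each $\Sigma_\ell^{-1}$.

We have $\|P_\ell\|\le C$, so the new mixture is concentrated. Its covariance is $\Sigma_\ell$, because $P_\ell\Sigma_\ell=\Sigma_\ell P_\ell^\top=P_\ell\Sigma_\ell P_\ell^\top$.

Fix $u\in\mathcal U$. For large $n$, we have $u^\top\tilde z=u^\top z$, and the real and imaginary parts of $J_\ell(u)$ lie in the range of $\Sigma_\ell U$. Hence $\tilde J_\ell(u)=P_\ell J_\ell(u)=J_\ell(u)$.

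(ii) By equicontinuity, (4) extends to sequences within $o(1)$ of a finite combination of vectors $Q\mu_{\ell'}$ with bounded coefficients. By (4) itself, this set is stable under the operations defining $\mathcal U$. It therefore contains $\mathcal U$. The second term in (4) is exactly $\tilde J_\ell(u)$ for the Gaussian mixture.

(iii) For each $u$ in (ii), the vector $\sqrt n\,u$ is centered Gaussian with bounded covariance, and $u^\top\Sigma_\ell u$ concentrates. The second bound of Lemma B.2 gives (4) in probability. There are countably many such $u$. So every subsequence has a further subsequence along which, almost surely, the means are bounded and (4) holds for all of them. Apply Theorem 4.3 conditionally on the means. ∎

### C.3 Proof of Corollary 4.5

The induction behind (8) bounds the normalized weights by polynomials in $\|X\|/\sqrt n$, $\|A_0^j\|$, $\|W_0\|_F/\sqrt m$ and $\|V_0\|_F/\sqrt m$. Thus the test logits have bounded second moment. The cross-entropy is Lipschitz in the logits. By truncation and Corollary 4.4(iii), its expectation equals its Gaussian counterpart up to $o(1)$.

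The same holds for the weights $\kappa\bar x_\ell$. Indeed $\kappa$ converges, so Proposition 4.2 applies to the doubled dataset with $m=k$, $\beta=0$ and constant maps $\varphi_{0,\ell}$.

In the Gaussian model, the posterior of $\mu_\ell$ is $\mathcal N(\kappa\bar x_\ell,(\kappa k/n)I)$. The Bayes predictor therefore has logits
$$\frac{\kappa\bar x_\ell^\top x-\kappa^2\|\bar x_\ell\|^2/2}{1+\kappa k/n}.$$
All $\|\bar x_\ell\|^2$ converge in $L^1$ to $\rho+kc$. These logits thus differ from $\kappa\bar x_\ell^\top x$ by a common constant and a term vanishing in $L^1$. Since the Bayes predictor minimizes the expected cross-entropy, the corollary follows. ∎
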